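# A short proof of the minimax rate for the diffusion coefficient under irregular sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hoffmann (1997) on estimating a time-dependent diffusion coefficient from $m$ observations. The squared coefficient lies in a ball of $B^s_{p,\lambda}([0,1])$, with $s>1$, and has a uniformly bounded derivative. The unknown drift satisfies an exponential moment condition. For every deterministic sampling scheme, the minimax $L^p$ risk is at least of order $m^{-sp/(1+2s)}$. Under each of Hoffmann's three regularity conditions, as made precise below, his corresponding wavelet estimator attains this order at resolution $2^j\asymp m^{1/(1+2s)}$. The lower bound comes from Jensen's inequality, and one calculation treats the three estimators with the drift left in place.

*Keywords:* Minimax estimation; Diffusion coefficient; Irregular sampling; Projection kernels; Besov spaces

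## 1. Introduction

### 1.1. Estimating the diffusion coefficient

Consider the equation

$$dX_t=b_t(X_\cdot)\,dt+\sigma(t)\,dW_t,\qquad 0\le t\le1, \tag{1.1}$$

where $W$ is a standard Brownian motion and $X_0$ is a known constant. The process is observed at $m$ deterministic times. The aim is to recover $f=\sigma^2$ without knowing the nonanticipative drift $b$.

Wavelet estimators for this problem go back to Genon-Catalot, Laredo and Picard (1992), and kernel estimators were studied by Soulier (1998). Hoffmann (1997) obtained the minimax rate over Besov balls on the whole interval, for three classes of irregular schemes. His lower bound combines Assouad's lemma, an exact Hellinger computation and an optimization over sampling measures. His upper bound removes the drift by Girsanov's theorem, passes to wavelet coefficients by Meyer's lemma, and applies Rosenthal's inequality in a separate expansion for each estimator.

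Later work on equispaced data uses similar tools. Hoffmann, Munk and Schmidt-Hieber (2012), for noisy observations, and Gugushvili et al. (2019), for a Bayesian procedure, also remove the drift by Girsanov's theorem. Munk and Schmidt-Hieber (2010) derive lower bounds for noisy observations from tests between many hypotheses. We know of no proof of the full irregular-sampling theorem other than the original one.

### 1.2. Guidelines

We prove both halves of the theorem, for the original estimators, without any of the tools just listed. Three observations make this possible.

- **The lower bound need not look at the scheme.** We compare every alternative with one constant function. If $1\le f\le1+\delta$, then every average of $f$ lies in the same range. Each increment therefore contributes at most $\delta^2/4$ to the Kullback–Leibler divergence, wherever it is located.
- **The drift is a bounded perturbation in $\ell^2$.** Its contributions to the normalized increments have sum of squares at most $\int_0^1b_t^2\,dt$, whatever the scheme.
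- **The three estimators are one weighted sum.** Each is a Riemann sum for the projection kernel. The three sampling conditions reduce to a bound on the mesh and the single inequality (4.7).

The ingredients are classical. Our use of Jensen's inequality is the Gibbs, or Donsker–Varadhan, variational inequality. For its use in bounding Bayes risks, see Zhang (2006), and for related bounds, Esposito et al. (2023). The entropy formula for Gaussian increments appears, for example, in Chong et al. (2022). The kernel view of wavelet estimators is that of Kerkyacharian and Picard (1992). Bounding drift terms directly is common practice, as in Comte et al. (2007). The contribution here is the way these ingredients are combined. Apart from elementary calculus and probability, we quote only the standard wavelet properties stated in Section 3.2.

### 1.3. Contents

Section 2 gives the assumptions and Section 3 the estimators and results. Three points of the original statement need interpretation, since a literal reading would make it false. They are explained in Remarks 1 and 2. Section 4 contains the proofs, and two short lemmas are proved in the appendix.

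## 2. Statistical model

### 2.1. Basic assumptions

Fix $1\le p<\infty$, $s>1$, $1\le\lambda\le\infty$ and an integer $r>s$. Let $\omega_r$ be the modulus of smoothness of order $r$ on $[0,1]$, and put

$$\|f\|_{B^s_{p,\lambda}}=\|f\|_p+\big\|t^{-s}\omega_r(f,t)_p\big\|_{L^\lambda((0,1),\,dt/t)}.$$

An equivalent norm would only change the constants below. Given $M,L,\nu>0$ and $K\ge1$, let $\mathscr H$ be the class of pairs $(f,b)$ satisfying the following conditions.

**A0.** Equation (1.1) has a unique continuous solution.

**A1.** $f>0$, $\ \|f\|_{B^s_{p,\lambda}}\le M$, $\ \|f\|_\infty\le L$ and $\|f'\|_\infty\le L$.

**A2.** $E_{f,b}\exp\big(\nu\int_0^1b_t^2/f(t)\,dt\big)\le K$.

Hoffmann obtains the bound on $f'$ by taking $s$ large enough, for instance $s>1+1/p$. In that case the last two bounds in A1 follow from the Besov bound, with $L$ a constant multiple of $M$. We do not assume a uniform positive lower bound on $f$.

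The maximal risk of an estimator $\hat f$ is

$$R_m(\hat f)=\sup_{(f,b)\in\mathscr H}E_{f,b}\|\hat f-f\|_p^p .$$

### 2.2. Sampling schemes

Let $m=2^n$, let $0=t_0<t_1<\dots<t_m\le1$ be the observation times, and set

$$h=m^{-s/(1+2s)}.$$

A sequence of schemes is *regular* if it satisfies one of the following conditions.

**B1.** For every $\rho>1$, $\ \sum_{i=1}^{m}(t_i-t_{i-1})^\rho+(1-t_m)^\rho=O(m^{1-\rho})$.

**B2.** For some $q>1$, $\ \big(\sum_{i=1}^m|t_i-i/m|^q\big)^{1/q}=O(h^{1-2/q})$.

**B3.** There are a set $S\subset\{1,\dots,m\}$ with $m-\#S=O(1/h)$ and an injection $\varsigma:S\to\{1,\dots,m\}$ such that $|t_{\varsigma(i)}-i/m|\le h$ for all $i\in S$.

For B3 we use Hoffmann's greedy selection. Successively for $i=1,\dots,m$, let $t_i^*$ be the smallest of $t_1,\dots,t_m$ that lies within $h$ of $i/m$ and has not already been selected. Put $t_i^*=\infty$ if there is none.

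**Remark 1.** (i) In B1 we count the final gap $1-t_m$, which the original leaves implicit. Otherwise $t_i=i/(2m)$ would qualify, although it gives no information on $(1/2,1]$.

(ii) The bound in B2 equals $2^{n\frac{s}{1+2s}(2/q-1)}$, which is the bound required in Hoffmann's display (4.14). We regard the factor $s(1+2s)$ in his statement of B2 as a misprint for $s/(1+2s)$. For $q\ge2$ the literal condition implies ours. For $q=3/2$ it would hold for every scheme, including the one in (i).

## 3. Main results

### 3.1. Lower bounds

**Proposition 1.** *There is $C_1>0$, depending only on $s,p,\lambda,M,L$, such that for every $m$, every deterministic sampling scheme and every estimator $\hat f$,*

$$R_m(\hat f)\ge C_1\,m^{-sp/(1+2s)}.$$

### 3.2. Upper bounds

*The kernel.* Let $(\varphi_{j,k})_k$, $j\ge j_0$, be the orthonormal scaling functions on $[0,1]$ of Cohen, Daubechies and Vial (1993), including the edge functions, with regularity greater than $s$. Put

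$$J=2^j,\qquad \Phi(x,y)=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(y),\qquad P_jf(x)=\int_0^1\Phi(x,y)f(y)\,dy.$$

Each $\varphi_{j,k}$ is bounded by $CJ^{1/2}$, is $CJ^{3/2}$-Lipschitz on $[0,1]$, and is supported in an interval of length $C/J$. Each point lies in at most $C$ of these supports. Hence the symmetric kernel $\Phi$ satisfies

$$|\Phi|\le CJ,\qquad \int_0^1|\Phi(x,y)|\,dy\le C,\qquad |\Phi(x,y)-\Phi(x,y')|\le CJ^2|y-y'|. \tag{3.1}$$

We also use the standard Jackson inequality (Cohen, 2003, Chapter 3):

$$\|P_jf-f\|_p\le CJ^{-s}\|f\|_{B^s_{p,\lambda}}. \tag{3.2}$$

*The estimators.* Take nodes $0=x_0<x_1<\dots<x_N=1$, with weights $w_i=x_i-x_{i-1}$. Each node $i\ge1$ is either *empty* or is assigned an interval $I_i$ whose endpoints are observation times. The assigned intervals are disjoint. Set $Y_i=0$ at an empty node, and otherwise

$$Y_i=\frac{(\text{increment of }X\text{ over }I_i)^2}{|I_i|}.$$

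The estimator is

$$\hat f(x)=\sum_ia_i(x)Y_i,\qquad a_i(x)=w_i\Phi(x,x_i), \tag{3.3}$$

with the following choices.

- **Under B1:** $x_i=t_i$ and $I_i=(t_{i-1},t_i]$ for $i\le m$. If $t_m<1$, add the empty node $x_{m+1}=1$.
- **Under B2:** $x_i=i/m$ and $I_i=(t_{i-1},t_i]$.
- **Under B3:** $x_i=i/m$, and $I_i$ is the sampling interval ending at $t_i^*$. The node is empty if $t_i^*=\infty$. (One may instead start $I_i$ at the preceding selected time, or at $0$ if there is none. The proof is the same.)

The coefficient of $\varphi_{j,k}$ in (3.3) is $\sum_iw_i\varphi_{j,k}(x_i)Y_i$. These are therefore exactly Hoffmann's estimators $\hat\sigma_1^2$, $\hat\sigma_2^2$ and $\hat\sigma_3^2$.

**Proposition 2.** *Suppose that the scheme satisfies B1, B2 or B3. Let $\hat f$ be the corresponding estimator (3.3), with $j\ge j_0$ and $2^j\asymp m^{1/(1+2s)}$. Then*

$$R_m(\hat f)\le C_2\,m^{-sp/(1+2s)}.$$

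*The constant $C_2$ depends only on the parameters of $\mathscr H$, the basis, and the constants in the sampling condition and in the choice of $j$.*

Together, the two propositions identify the minimax rate over $\mathscr H$ for every regular scheme.

**Remark 2.** Hoffmann's statement mentions only the condition $j-n/2\to-\infty$, and his proof then takes $2^j=m^{1/(1+2s)}$. This choice must be part of the statement. A fixed $j$ also satisfies $j-n/2\to-\infty$, but leaves a nonvanishing bias.

## 4. Proofs

The letter $C$ denotes constants with the dependence allowed in the proposition being proved.

### 4.1. Proof of Proposition 1

• *The alternatives.* Take $b=0$, so that A0 and A2 hold. In this proof, let $J=\lceil m^{1/(1+2s)}\rceil$ and $\delta=J^{-s}$. Then $m\delta^2\le J$ and $\delta\ge2^{-s}h$. Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$. For $\theta\in\{0,1\}^J$, put

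$$f_\theta=c(1+\delta g_\theta),\qquad g_\theta(x)=\sum_{k=0}^{J-1}\theta_k\psi(Jx-k).$$

The bumps have disjoint supports, so $0\le g_\theta\le1$, $\|g_\theta'\|_\infty\le CJ$ and $\|g_\theta^{(r)}\|_\infty\le CJ^r$. Thus $\omega_r(g_\theta,t)_p\le C\min\{1,(Jt)^r\}$, which gives $\|g_\theta\|_{B^s_{p,\lambda}}\le CJ^s$. For a small constant $c>0$ independent of $m$, every $f_\theta$ therefore satisfies A1.

Let $P_\theta$ be the law of the observations under $f_\theta$, and let $\Lambda_\theta=dP_\theta/dP_0$, where $P_0$ corresponds to the constant function $c$. Under $P_\theta$, the variables $(X_{t_i}-X_{t_{i-1}})/\sqrt{c(t_i-t_{i-1})}$ are independent centred Gaussians with variances $1+u_i\in[1,1+\delta]$. Hence $\Lambda_\theta>0$ and

$$E_\theta\log\Lambda_\theta=\frac12\sum_{i=1}^m\big(u_i-\log(1+u_i)\big)\le\frac{m\delta^2}4\le\frac J4. \tag{4.1}$$

• *The bound.* We may assume that $R_m(\hat f)<\infty$. Put $\eta=c\delta\|\psi\|_1/J$ and

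$$\ell(\theta)=\frac{\|\hat f-f_\theta\|_1}{\eta}=\sum_k\ell_k(\theta_k),$$

where $\ell_k(\theta_k)$ is the contribution of $[k/J,(k+1)/J]$. The triangle inequality gives $\ell_k(0)+\ell_k(1)\ge1$. Also $e^{-x}+e^{-y}\le1+e^{-x-y}$ for $x,y\ge0$. Writing $\operatorname{av}$ for the average over $\theta$, we obtain, for every value of the data,

$$\operatorname{av}e^{-\ell(\theta)}=\prod_k\frac{e^{-\ell_k(0)}+e^{-\ell_k(1)}}2\le\Big(\frac{1+e^{-1}}2\Big)^J\le e^{-J/3}.$$

By Jensen's inequality,

$$\exp\Big(-\operatorname{av}E_\theta\big[\ell(\theta)+\log\Lambda_\theta\big]\Big)\le\operatorname{av}E_\theta\frac{e^{-\ell(\theta)}}{\Lambda_\theta}=E_0\operatorname{av}e^{-\ell(\theta)}\le e^{-J/3}.$$

With (4.1), this gives $\operatorname{av}E_\theta\ell(\theta)\ge J/3-J/4=J/12$. Consequently

$$R_m(\hat f)^{1/p}\ge\operatorname{av}E_\theta\|\hat f-f_\theta\|_1\ge\frac{\eta J}{12}\ge\frac{c\|\psi\|_1}{12\cdot2^s}\,h.\qquad\square$$

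### 4.2. Proof of Proposition 2

Fix $(f,b)\in\mathscr H$ and write $E=E_{f,b}$. The choice of $J=2^j$, together with $s>1$, gives

$$J^{-s}\asymp h,\qquad J/m\asymp h^2,\qquad J^2/m\le Ch. \tag{4.2}$$

In all three cases,

$$\sum_iw_i^\rho=O(m^{1-\rho})\qquad\text{for every }\rho>1. \tag{4.3}$$

Indeed, this is B1 in the first case, and $w_i=1/m$ in the other two.

Let $v_i$ be the average of $f$ over $I_i$, with $v_i=0$ at an empty node. Let $\bar f_i$ be the average of $f$ over $(x_{i-1},x_i]$. Then

$$\hat f-f=\underbrace{\sum_ia_i(Y_i-v_i)}_{T_1}+\underbrace{\sum_ia_i(v_i-\bar f_i)}_{T_2}+\underbrace{\sum_ia_i\bar f_i-P_jf}_{T_3}+(P_jf-f). \tag{4.4}$$

By (3.2), the last term has $L^p$ norm at most $Ch$. We show that $E\|T_1\|_p^p\le Ch^p$ and that $|T_2|+|T_3|\le Ch$ on $[0,1]$, which proves the proposition.

• *The Riemann sum $T_3$.* If $g$ is $CJ^2$-Lipschitz and $u$ is bounded, then (4.2) and (4.3) give

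$$\Big|\sum_ig(x_i)\int_{x_{i-1}}^{x_i}u-\int_0^1gu\Big|\le CJ^2\|u\|_\infty\sum_iw_i^2\le Ch\|u\|_\infty.$$

Taking $g=\Phi(x,\cdot)$ and $u=f$ yields $|T_3(x)|\le Ch$. Taking $g=|\Phi(x,\cdot)|$ and $u=1$, and using (3.1), yields

$$\sum_i|a_i(x)|\le C. \tag{4.5}$$

• *The random term $T_1$.* The following lemma, proved in the appendix, handles the noise and the drift together.

**Lemma 1.** *For all deterministic real numbers $\alpha_i$,*

$$E\Big|\sum_i\alpha_i(Y_i-v_i)\Big|^p\le C\Big(\sum_i\alpha_i^2\Big)^{p/2}.$$

By (3.1), $a_i^2\le CJw_i|a_i|$ and $\int_0^1|a_i|\le Cw_i$. Hölder's inequality and (4.5) give $(\sum_i|a_i|w_i)^p\le C\sum_i|a_i|w_i^p$. Therefore

$$\int_0^1\Big(\sum_ia_i^2\Big)^p\le CJ^p\sum_iw_i^p\int_0^1|a_i|\le CJ^p\sum_iw_i^{p+1}\le C(J/m)^p\le Ch^{2p}. \tag{4.6}$$

Applying Lemma 1 at each $x$, and then the Cauchy–Schwarz inequality, we get

$$E\|T_1\|_p^p\le C\int_0^1\Big(\sum_ia_i^2\Big)^{p/2}\le Ch^p.$$

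• *The sampling term $T_2$.* Put $e_i=|v_i-\bar f_i|/L\in[0,1]$. Use $e_i\le h+(e_i-h)_+$, with (4.5) for the first part and $|a_i|\le CJw_i$ for the second. This gives

$$|T_2(x)|\le Ch+CJ\sum_iw_i(e_i-h)_+ .$$

It remains to check that

$$J\sum_iw_i(e_i-h)_+\le Ch. \tag{4.7}$$

*Under B1*, $e_i=0$ for all $i\le m$. The extra node, if present, has weight $O(m^{-2/3})$, by (4.3) with $\rho=3$. This suffices, because $J/h\asymp m^{(1+s)/(1+2s)}\le m^{2/3}$.

*Under B2 or B3*, $Jw_i\asymp h^2$, so we need $\sum_i(e_i-h)_+=O(1/h)$. At a nonempty node, let $d_i$ be the distance from $i/m$ to the right endpoint of $I_i$. Since $f$ is $L$-Lipschitz, $e_i\le d_i+|I_i|+1/m$. The intervals $I_i$ are disjoint, so

$$\sum_i(e_i-h)_+\le2+\#\{\text{empty nodes}\}+\sum_{i\text{ nonempty}}(d_i-h)_+ .$$

Under B2 no node is empty, and the last sum is at most $h^{1-q}\sum_id_i^q=O(1/h)$. Under B3 the last sum vanishes, and there are $O(1/h)$ empty nodes by the next lemma.

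**Lemma 2.** *For any $S$ and $\varsigma$ as in B3, $\ \#\{i:t_i^*<\infty\}\ge\#S$.*

This proves (4.7), and with it Proposition 2. $\square$

**Remark 3.** Assumption A2 enters only through the bound $E(\int_0^1b_t^2\,dt)^p\le C$ in the proof of Lemma 1. Proposition 2 therefore remains true if A2 is replaced by this weaker uniform moment bound.

## Appendix A

### A.1. Proof of Lemma 1

Discard the empty nodes and normalize so that $\sum_i\alpha_i^2=1$. By (1.1),

$$Y_i=(\sqrt{v_i}\,\xi_i+\beta_i)^2,\qquad \xi_i=\frac1{\sqrt{v_i|I_i|}}\int_{I_i}\sigma\,dW,\qquad \beta_i=\frac1{\sqrt{|I_i|}}\int_{I_i}b_t\,dt.$$

The $\xi_i$ are independent standard Gaussians, since $\sigma$ is deterministic and the $I_i$ are disjoint. By the Cauchy–Schwarz inequality, $\sum_i\beta_i^2\le Q:=\int_0^1b_t^2\,dt$.

Expand the square, and use $|\alpha_i|\le1$ and $2|\alpha_i\sqrt{v_i}\,\xi_i\beta_i|\le L\alpha_i^2\xi_i^2+\beta_i^2$. This gives the pathwise bound

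$$\Big|\sum_i\alpha_i(Y_i-v_i)\Big|\le|U|+L\sum_i\alpha_i^2\xi_i^2+2Q,\qquad U=\sum_i\alpha_iv_i(\xi_i^2-1).$$

Each of the three terms has a bounded $p$th moment.

- For $|z|\le1/4$, we have $Ee^{z(\xi_i^2-1)}=e^{-z}(1-2z)^{-1/2}\le e^{2z^2}$. This is the usual chi-square estimate (cf. Laurent and Massart, 2000), and follows by expanding the logarithm. By independence, $Ee^{\pm U/(4L)}\le e^{1/8}$, so $E|U|^p\le C$.
- By convexity, $E(\sum_i\alpha_i^2\xi_i^2)^p\le\sum_i\alpha_i^2E|\xi_i|^{2p}\le C$.
- Since $f\le L$, A2 gives $Ee^{\nu Q/L}\le K$, so $EQ^p\le C$. $\square$

### A.2. Proof of Lemma 2

This is the standard exchange argument for greedy matching (Glover, 1967). By a *matching* we mean an assignment of distinct observation times to some of the nodes $i/m$, each time lying within $h$ of its node. We transform the matching given by $\varsigma$ into the greedy one without decreasing its size.

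Suppose that the two agree at all nodes before $i$. If $t_i^*=\infty$, no time is available for node $i$, so they also agree at $i$.

Otherwise, assign $t_i^*$ to node $i$. This can decrease the size only if node $i$ already held another time $t$ and some node $k>i$ held $t_i^*$. In that case, give $t$ to node $k$. This is allowed, because the minimality of $t_i^*$ gives

$$k/m-h\le t_i^*\le t\le i/m+h\le k/m+h.$$

Induction on $i$ completes the proof. $\square$
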